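# One Linear Program for Every Planar Traveling Salesman Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for every $\varepsilon>0$ the traveling salesman polytope has an explicit linear relaxation of polynomial size with integrality gap at most $1+\varepsilon$ on every instance in the Euclidean plane, and more generally on every planar metric. The constraints depend only on $\varepsilon$ and the number of cities. By comparison, the subtour relaxation has gap at least $4/3$ on these instances. Our relaxation is a constant level of the Sherali–Adams hierarchy for assigning cities to positions. At a polylogarithmic level it also has gap $1+\varepsilon$ in every fixed dimension and on graphs excluding a fixed minor. The rounding can be described by the correspondence between unit flows and stochastic product forms on the multi-DAG of a dynamic program, which Rahmanian, Warmuth and Vishwanathan (2017) used for online learning. One feasible solution defines a unit flow on many multi-DAGs at once, so the analysis can choose the multi-DAG after seeing the distances.

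## 1 Introduction

We consider the problem of writing down one linear program for all traveling salesman instances on a set $V$ of $n\ge3$ cities. A *relaxation* is a polytope $P\subseteq\mathbb R^{\binom V2}$ that contains the edge vector of every tour. Its *size* is the number of variables and constraints in a description that may use auxiliary variables. The distances $d$ enter only through the objective $d\cdot x$. The *gap* on a class of metrics is the largest ratio between the optimal tour length $\mathrm{OPT}(d)$ and $\min_{x\in P}d\cdot x$. This is the model of Yannakakis (1991), in the approximate form of Braun, Fiorini, Pokutta and Steurer (2015).

The standard example is the subtour relaxation. Its gap on metrics is at most $3/2$ (Wolsey, 1980), and in fact below $3/2$ (Karlin, Klein and Oveis Gharan, 2022). No analysis can bring it below $4/3$, even in the Euclidean plane (Hougardy, 2014). A fixed number of Lovász–Schrijver rounds still leaves gap at least $4/3$ on metrics (Cheung, 2005). An exact description of the tour polytope needs superpolynomial size (Fiorini et al., 2015).

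On the other hand, the problem has approximation schemes in the Euclidean plane (Arora, 1998; Mitchell, 1999) and in planar metrics (Klein, 2006). They are dynamic programs, and a dynamic program yields a linear program (Martin, Rardin and Campbell, 1990). However, their subproblems are built from the distances, so the resulting constraints change with the instance.

This leaves the question of whether a *fixed* relaxation of polynomial size can match these schemes. The analogous question for maximum knapsack was answered by Bienstock (2008), and Bazzi et al. (2018) discuss why independence of the objective matters. For the Euclidean plane we know of no earlier relaxation of subexponential size with a proved gap below $4/3$.

We answer the question positively. Call $d$ a *planar metric* if the cities can be placed at vertices of an edge-weighted planar graph so that $d$ is the shortest-path distance. The graph may have other vertices. Section 3 defines a relaxation $P_r$ of size $n^{O(r)}$ that depends only on $n$ and $r$.

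**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an $r=r(\varepsilon)$ such that*
$$d\cdot x\ge(1-\varepsilon)\,\mathrm{OPT}(d)$$
*for all $n$, all $x\in P_r$ and all planar metrics $d$. These include all point sets in $\mathbb R^2$, under any norm.*

**Theorem 2.** *The same inequality holds*

1. *with $r=O(k\,\varepsilon^{-2}\log^4n)$, if the cities lie in a weighted graph of treewidth $k$;*
2. *with $r=\mathrm{poly}(\log n,1/\varepsilon)$, if $d$ has fixed doubling dimension, or is the metric of a weighted graph on $V$ that excludes a fixed minor.*

For a concrete case, take three parallel segments densely filled with cities. A solution of $P_r$ gives a joint distribution for the positions of any $r$ cities in the tour. The positions of a few well-spread cities determine their cyclic order, and the triangle inequality then certifies almost all of the optimal length.

A general instance has length at many scales and in many places, and no small set of cities accounts for it. We therefore question different regions independently and assemble the answers. Rahmanian, Warmuth and Vishwanathan (2017) sample a solution of a dynamic program in this way, directly from a flow and with the right mean. Their subproblems are fixed before the losses arrive. In our setting only the flow values are fixed, and the subproblems are chosen afterwards (Table 1).

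| Online dynamic programming | This paper |
|---|---|
| subproblem | a region, and the positions of a few cities |
| multiedge | an answer passed to all subregions |
| mean form | a solution of the relaxation |
| stochastic product form | the rounding procedure |

*Table 1: From multipaths to tours.*

**Paper Outline.** Section 2 collects the results we use. Section 3 defines the relaxation and shows how to divide length among regions. Section 4 gives a rounding procedure for a general class of hierarchies. Section 5 constructs such hierarchies and proves both theorems. Section 6 compares the bounds and lists what remains open.

## 2 Background

Throughout, distinct points of a metric may be at distance zero. Graphs may have parallel edges, and edge lengths are nonnegative.

### 2.1 Mean Form and Stochastic Product Form

In a multi-DAG, a multiedge leads from a vertex to a set of vertices. A unit flow $f$ gives the source outflow one and conserves flow at the other non-sink vertices. Suppose we start at the source, choose each multiedge $m$ leaving the current vertex $v$ with probability $f_m/f_{\rm out}(v)$, and continue independently from all heads of $m$. Then $m$ is used $f_m$ times in expectation (Rahmanian, Warmuth and Vishwanathan, 2017).

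**Remark.** Gluing local distributions along a tree is also the usual way to analyze the Sherali–Adams hierarchy on graphs of small treewidth (Bienstock and Ozbay, 2004) and on minor-free graphs (Magen and Moharrami, 2009). In those works the graph appears in the constraints. Here it does not, and a fractional tour may use every pair of cities.

### 2.2 Results on Graphs and Metrics

**Theorem A (Klein, 2006).** *A weighted planar graph with a set of terminals has a subgraph that preserves all terminal distances within a factor $1+\varepsilon$, and whose length is $O(\varepsilon^{-4})$ times that of a minimum Steiner tree of the terminals.*

**Theorem B (Dvořák and Sereni, 2020).** *For every integer $a\ge2$, every planar graph has a random vertex set that contains each vertex with probability at most $1/a$, and whose removal leaves treedepth $O(a^3\log a)$.*

We use treedepth only through the fact that a graph of treedepth $t$ has no path on $2^t$ vertices.

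A *bond* is a minimal nonempty edge cut. A *block* is a single edge or a loopless 2-connected graph, where parallel edges on two vertices count as 2-connected. A single edge has *depth* zero. A larger block $B$ has depth at most $h$ if, for some edge $e$, all blocks of $B-e$ have depth at most $h-1$.

**Theorem C (DeVos, Kwon and Oum, 2020).** *A block whose bonds have at most $b$ edges has depth at most $b(b+1)/2$.*

This is the graphic case of their bound on the deletion-depth of a matroid in terms of its largest cocircuit.

**Theorem D (Talwar, 2004; Cohen-Addad, Le, Pilipczuk and Pilipczuk, 2023).** *Let $d$ be an $n$-point metric of fixed doubling dimension, or the metric of an $n$-vertex graph excluding a fixed minor. Let $\Phi$ be the ratio of its largest to its smallest distance. There is a random embedding into a weighted graph of treewidth $\mathrm{poly}(\log n,\log\Phi,1/\varepsilon)$ whose distances $d'$ satisfy $d'\ge d$ and $\mathbb E\,d'\le(1+\varepsilon)d$.*

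We also use a standard observation. If setting edges of total length $Z$ to zero turns a graph metric $d$ into $d'$, then
$$d'\le d\qquad\text{and}\qquad \mathrm{OPT}(d)\le\mathrm{OPT}(d')+2Z.\tag{1}$$
Indeed, some shortest closed walk through the cities uses each edge at most twice.

## 3 Placements

### 3.1 The Relaxation

Fix a home city $v_0$, which occupies positions $0$ and $n$.

**Definition 1 (Placement).** A *placement* $\alpha$ assigns distinct positions in $\{1,\dots,n-1\}$ to some of the other cities, and $|\alpha|$ is their number. A *question* asks for the position of a given city, or for the city at a given position.

**Definition 2 (Placement Relaxation).** For $r\ge2$, take a variable $y_\alpha\ge0$ for each placement with $|\alpha|\le r$. Require $y_\emptyset=1$. For each $\alpha$ with $|\alpha|<r$ and each question that $\alpha$ does not answer, require
$$y_\alpha=\sum_{\alpha'}y_{\alpha'},\tag{2}$$
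where $\alpha'$ ranges over the extensions of $\alpha$ by one city that answer the question.

This is the construction of Sherali and Adams (1990) applied to the assignment constraints.

To *ask* a question at a placement $\alpha$ with $y_\alpha>0$ means to move to $\alpha'$ with probability $y_{\alpha'}/y_\alpha$. If the question is already answered, we stay at $\alpha$. After a list of at most $r-|\alpha|$ questions, we are at a minimal extension $\beta$ that answers all of them. By telescoping, each such $\beta$ has probability $y_\beta/y_\alpha$. Thus the order of the questions is irrelevant, and the distributions for different lists are consistent.

Write $\pi_t$ for the city at position $t$. The polytope $P_r$ consists of the vectors
$$x_{ab}=\sum_{t=0}^{n-1}\Pr\big[\{\pi_t,\pi_{t+1}\}=\{a,b\}\big].$$
These are linear in $y$. Every tour gives a feasible $0/1$ vector $y$, so $P_r$ is a relaxation of size $n^{O(r)}$.

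Let $g$ map the cities into a metric space. For $|\alpha|\le r-2$ and an interval $J=[s,t]$ of positions, define
$$\operatorname{len}_g(\alpha,J)=\sum_{i=s}^{t-1}\mathbb E\big[\operatorname{dist}(g(\pi_i),g(\pi_{i+1}))\mid\alpha\big].$$

**Lemma 1.**

1. *If $\alpha$ occupies $s$ and $t$, then $\operatorname{dist}(g(\pi_s),g(\pi_t))\le\operatorname{len}_g(\alpha,J)$.*
2. *If $\alpha'$ results from asking at most $r-2-|\alpha|$ questions at $\alpha$, then $\mathbb E\operatorname{len}_g(\alpha',J)=\operatorname{len}_g(\alpha,J)$.*

**Proof.** Let $u_i=\mathbb E[\operatorname{dist}(g(\pi_s),g(\pi_i))\mid\alpha]$. Apply the triangle inequality in the joint distribution of $\pi_i$ and $\pi_{i+1}$. It bounds $u_{i+1}-u_i$ by the $i$th term of $\operatorname{len}_g(\alpha,J)$, and summing gives the first claim. The second holds term by term, by consistency. ∎

### 3.2 Dividing Length along a Chain

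**Definition 3 (Chain).** A *chain* of metric spaces $M_1,\dots,M_m$ is formed by gluing one point of $M_i$ to one point of $M_{i+1}$ for each $i<m$, and taking shortest-path distances. The glued points are the *joints*. The *gate* $\varphi_i$ fixes $M_i$ and sends every other point to the joint of $M_i$ on its side.

In a chain,
$$\operatorname{dist}(p,q)=\sum_i\operatorname{dist}(\varphi_i(p),\varphi_i(q)).\tag{3}$$

For a finite metric space $M$, let $\widehat M$ be $\mathbb R^M$ with the maximum norm. We identify $p\in M$ with the vector $\operatorname{dist}(p,\cdot)$, which preserves distances.

Our spaces will look like chains only inside small balls, whereas a fractional tour can leave a ball between any two known positions. The next lemma lets us divide its length nevertheless. The proof is the classical hyperconvexity argument of Aronszajn and Panitchpakdi (1956).

**Lemma 2.** *Let $Y\subseteq M$, and let $\lambda$ be a distance-preserving map from $Y$ into a chain of finite spaces $M_1,\dots,M_m$. For every $g:V\to\widehat M$ there are maps $g_i:V\to\widehat M_i$ such that*
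$$\sum_i\|g_i(c)-g_i(c')\|\le\|g(c)-g(c')\|\quad\text{for all }c,c'\in V,$$
*and $g_i(c)=\varphi_i(\lambda(p))$ whenever $g(c)=p\in Y$.*

**Proof.** Call a finite family of closed balls *compatible* if any two centers are at distance at most the sum of their radii. In $\widehat M_i$ every compatible family has a common point, because balls are boxes.

This property survives gluing two spaces $X_1,X_2$ at a point $z$. If every ball contains $z$, we are done. Otherwise some ball misses $z$, and we may assume its center is in $X_1$. By compatibility, every ball with center $p\in X_2$ has radius $\rho\ge\operatorname{dist}(p,z)$. Replace it by the ball with center $z$ and radius $\rho-\operatorname{dist}(p,z)$. The new family is compatible in $X_1$, and its common point lies in all the original balls.

Hence the property holds in the chain $X$ of $\widehat M_1,\dots,\widehat M_m$, glued at the given joints. We extend $\lambda$ to a nonexpansive map $f:Y\cup g(V)\to X$, one point at a time. For a new point $q$, the balls with centers $f(p)$ and radii $\|p-q\|$ are compatible, and we let $f(q)$ be a common point. Put $g_i=\varphi_i\circ f\circ g$ and apply (3). ∎

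## 4 Rounding on a Hierarchy

Let the cities be located in a finite metric space $(U,d)$. We write a city for its location when no confusion arises. A *weighting* is a function $w:V\to\mathbb R_{\ge0}$ with $w(v_0)=0$ such that, for some ordering $v_0,v_1,\dots,v_{n-1}$,
$$d(v_{i-1},v_i)\le w(v_i)\qquad\text{for all }i\ge1.$$
Fix a weighting and a parameter $\gamma\in(0,1)$.

**Definition 4 (Hierarchy).** A *hierarchy* is a rooted tree of *parts*. Each part $B$ has a set $U_B\subseteq U$, a metric $d_B\ge d$ on $U_B$, and a set $V_B$ of cities located in $U_B$.

- The root has the space $(U,d)$ and all cities of positive weight.
- The children of an inner part $B$ partition $V_B$.
- A leaf has at most two cities.

Each inner part also has a number $\kappa_B\ge1$, which sets its *radius* and *sample size*:
$$\delta_B=\frac{\gamma\,w(V_B)}{\kappa_B},\qquad T_B=\Big\lceil\frac{\kappa_B}{\gamma^2}\Big\rceil.$$

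**Definition 5 (Unfolding).** An inner part $B$ *unfolds* if, for every $o\in U_B$, the ball $\{p\in U_B:d_B(o,p)\le\delta_B\}$ has a distance-preserving map $\lambda_o$ into a chain with these properties:

1. The chain consists of copies of the children's spaces, at most two per child. Only copies of the same point of $U$ are glued.
2. Each $\lambda_o(p)$ is a copy of $p$.
3. Each city of $V_B$ in the ball is mapped into a copy of the child that holds it.

### 4.1 The Procedure

Fix a feasible $y$ with edge vector $x$, and a hierarchy whose inner parts unfold. Assume that along every root-to-leaf path,
$$r\ge4+\sum_{B\text{ inner}}T_B.\tag{4}$$

First draw a list of cities for every part. An inner part draws $T_B$ independent samples from $V_B$, with probabilities proportional to $w$. Its list is empty if $V_B$ is empty. A leaf lists all its cities.

These lists define a multi-DAG. Its vertices are the pairs $(B,\alpha)$, where $\alpha$ places the cities listed by the proper ancestors of $B$. Each extension $\alpha'$ of $\alpha$ to the list of $B$ is a multiedge. It leads to $(B',\alpha')$ for all children $B'$, or to a sink if $B$ is a leaf. By (2), the values $y_{\alpha'}$ form a unit flow.

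We sample its stochastic product form. Thus each part asks for the positions of its listed cities, and its children continue independently. Two children may put different cities at the same position, so we do not read a tour off the positions. Instead we maintain a connected multigraph $\Gamma$ on a subset of $U$, with all degrees even. Vertices are never removed from $\Gamma$.

**Definition 6 (Job).** A *job* of $B$ is a tuple $(J,g,a,b)$. Here $J=[s,t]$ is an interval with occupied ends, $g$ maps $V$ into $\widehat U_B$, and $a,b\in U_B$ satisfy $g(\pi_s)=a$ and $g(\pi_t)=b$. The job is represented in $\Gamma$ by an edge $ab$, possibly a loop. A city $c\in V_B$ *fits* the job if its position is interior to $J$ and $g(c)$ is its own location.

The root starts with one job, in which $J=[0,n]$, $a=b=v_0$, and $g$ sends each city to its location. A part $B$ keeps its jobs in a fixed order. After asking its questions, it performs three steps.

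1. **Insert.** Assign each listed city that fits some job to the first job it fits. Cut each job at the positions of its assigned cities, and subdivide its edge accordingly. We call the pieces *arcs*. An arc is again a tuple $(J,g,a,b)$, and its *length* is $d_B(a,b)$.

2. **Pass down.** At a leaf, all arcs become *final*. At an inner part, the arcs longer than $\delta_B$ become final. For every other arc $(J,g,a,b)$, apply Lemma 2 to $g$ and $\lambda_a$. The child owning the $i$th space of the chain receives the job
$$\big(J,\ g_i,\ \varphi_i(\lambda_a(a)),\ \varphi_i(\lambda_a(b))\big).$$
The edges of these jobs replace $ab$. They form a walk from $a$ to $b$, together with loops at joints.

3. **Anchor.** Connect the new loops to the rest of $\Gamma$ by adding doubled paths. Beforehand, final arcs may be subdivided along $d_B$-shortest paths at no cost. The total length added is the *anchoring cost* of $B$.

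After these steps $\Gamma$ is again connected with even degrees.

### 4.2 Analysis

Let $\Lambda_B$ be the expected sum of $\operatorname{len}_g(\alpha,J)$ over the jobs of $B$, where $\alpha$ is the placement that $B$ receives.

**Lemma 3.** *The expected total length of the final arcs is at most $d\cdot x$. The sum of $\Lambda_B$ over the parts at any one depth is also at most $d\cdot x$.*

**Proof.** Let $\alpha'$ be the placement after $B$ has asked its questions. By Lemma 1(2), $\Lambda_B$ is the expected sum of $\operatorname{len}_g(\alpha',J)$ over the arcs of $B$.

For a final arc, this term is at least its length, by Lemma 1(1). For any other arc, it is at least $\sum_i\operatorname{len}_{g_i}(\alpha',J)$, by Lemma 2. Writing $F_B$ for the expected length made final at $B$, we get
$$F_B+\sum_{B'\text{ child of }B}\Lambda_{B'}\le\Lambda_B.$$
Both claims follow because $\Lambda_{\rm root}=d\cdot x$. ∎

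Call a city *lost* if it is never inserted. We bound the lost weight by a leave-one-out argument, as in the backwards analysis of randomized algorithms (Seidel, 1993).

**Lemma 4.** *If the hierarchy has height at most $h$, the expected weight of the lost cities is at most $2h\gamma\,d\cdot x$.*

**Proof.** A city $c$ of positive weight has a position in the placement of its leaf. That placement extends those of all ancestors, so we can use this position to decide whether $c$ fits a job of an ancestor.

Suppose $c$ is lost. It fits the job of the root and no job of its leaf. Hence there is an inner part $B$ at which $c$ fits a job, while it fits no job of the child holding it. Also, $c$ is not on the list of $B$.

Consider the first job of $B$ that $c$ fits. Let $a,b$ be the ends of the arc of this job that contains the position of $c$. We claim that
$$d_B(a,c)+d_B(c,b)>\delta_B.\tag{5}$$
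Otherwise the arc is passed down and $c$ lies in the ball around $a$. By Definition 5 and Lemma 2, $c$ would then fit a job of its child.

Let $E_{B,c}$ be the event that $c$ is not on the list of $B$, fits a job of $B$, and satisfies (5). Assume $V_B\ne\emptyset$, put $T=T_B$, and let $c_1,\dots,c_T$ be the list. Draw one more independent sample $c_0$ and ask for its position too. By consistency,
$$\sum_{c\in V_B}w(c)\Pr[E_{B,c}]=w(V_B)\Pr[E_{B,c_0}].$$

For $0\le i\le T$, let $E_i$ be the same event with $c_i$ as the extra city and the other $T$ samples as the list. The jobs of $B$ do not depend on these samples, and the order of questions is irrelevant. So all $E_i$ have the same probability.

Now perform Step 1 with all $T+1$ samples, and let $S$ be the total length of the arcs. Lemma 1 and (4) give $\mathbb E S\le\Lambda_B$. If $E_i$ occurs, then $c_i$ was sampled only once, and the two arcs at its position have total length above $\delta_B$. Therefore at most $2S/\delta_B$ of the events occur, and
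$$w(V_B)\Pr[E_0]\le\frac{2\,w(V_B)\,\Lambda_B}{(T+1)\,\delta_B}\le2\gamma\Lambda_B.$$
Sum over the inner parts, which occupy at most $h$ depths, and apply Lemma 3. ∎

**Gap Bound.** In the applications, we make the parts unfold by setting a few edge lengths to zero. The following theorem includes that cost.

**Theorem 3.** *Let $d$ be a graph metric and $w$ a weighting with $w(V)\le\mathrm{OPT}(d)$. Let $d'$ arise by setting edges of total length $Z$ to zero. Suppose $d'$ has a hierarchy of height at most $h$ such that*

- *every inner part unfolds;*
- *the anchoring cost of $B$ is always at most $4\kappa_B\delta_B$;*
- *$Z\le\sum_B4\kappa_B\delta_B$.*

*If $r$ satisfies (4), then $d\cdot x\ge(1-16h\gamma)\,\mathrm{OPT}(d)$ for every $x\in P_r$.*

**Proof.** The function $w$ is also a weighting for $d'$. Run the procedure for $d'$, and join each lost city $v_i$ with $i\ge1$ to $v_{i-1}$ by a doubled edge. The result is connected, has even degrees and contains every city. An Euler tour of it can be shortcut to a tour of the cities.

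We have $\sum_B\kappa_B\delta_B\le h\gamma\,w(V)$. Lemmas 3 and 4 therefore give
$$\mathrm{OPT}(d')\le(1+4h\gamma)\,d'\cdot x+4h\gamma\,\mathrm{OPT}(d).$$
By (1), $(1-12h\gamma)\,\mathrm{OPT}(d)\le(1+4h\gamma)\,d\cdot x$, which implies the claim. ∎

## 5 Applications

For the weighting we take an optimal tour starting at $v_0$ in which cities at the same vertex are consecutive, and set $w(v_i)=d(v_{i-1},v_i)$. Then $w(V)\le\mathrm{OPT}(d)$, and each vertex has at most one city of positive weight.

### 5.1 Graphs of Bounded Depth

**Proposition 1.** *Suppose the cities lie in a connected weighted graph whose blocks have depth at most $h$, where $h\ge1$. For $\varepsilon\le1/2$ there is an $r=(h/\varepsilon)^{O(h)}$ such that $d\cdot x\ge(1-\varepsilon)\,\mathrm{OPT}(d)$ for all $x\in P_r$.*

**Proof.** For each block, move every city to the vertex through which it reaches that block. This defines one metric on $V$ per block, and these metrics sum to $d$. The union of optimal closed walks for them has even degrees and connects all cities. Hence their optima sum to at least $\mathrm{OPT}(d)$, and it suffices to treat a single block.

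**The Hierarchy.** Let $B$ be a block with more than one edge, and let $e_B$ be an edge attaining its depth. Since $B$ is 2-connected, the blocks of $B-e_B$ form a chain between the ends of $e_B$. Together with $e_B$ they form a cyclic *necklace*. We call its members *beads*, and the vertices where consecutive beads meet *joints*.

The children of $B$ are its beads, and we recurse down to single edges. The height is at most $h$. Let $U_B$ be the vertex set of $B$, and let $d_B$ be the distance within $B$. Assign each city of positive weight to one edge at its vertex, and let $V_B$ consist of the cities assigned to edges of $B$.

Put $\gamma=\varepsilon/(16h)$, and define
$$N_0=1,\qquad N_{j+1}=2\big(N_j+\lceil N_j/\gamma^2\rceil\big).$$
Set $\kappa_B=N_j$ for parts at distance $j$ from the root. Then (4) holds with $r=(h/\varepsilon)^{O(h)}$.

Each sample adds at most one arc, and each arc sends at most two jobs to any one child. By induction, $B$ receives at most $\kappa_B$ jobs.

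**Unfolding.** Let $L_B$ be the length of a shortest cycle of $B$ through $e_B$. While some inner part has $0<L_B\le4\delta_B$, set the edges of such a cycle to zero. This happens at most once per part, so $Z\le\sum_B4\delta_B$. Afterwards each inner part has $L_B=0$ or $L_B>4\delta_B$.

Unroll the necklace of $B$ into a periodic chain, infinite in both directions. This chain is a covering graph of $B$. By the triangle inequality within a bead, distinct copies of a vertex are at distance at least $L_B$. Fix $o\in U_B$.

*Case $L_B>4\delta_B$.* Fix a copy of $o$. Each vertex in the ball around $o$ has a unique copy within $\delta_B$ of it, and this defines $\lambda_o$. For $p,q$ in the ball, $\lambda_o(q)$ is within $2\delta_B$ of $\lambda_o(p)$. All other copies of $q$ are at least $L_B-2\delta_B>2\delta_B$ away. So $\lambda_o$ preserves distances. Copies of a bead that are two or more periods apart are at distance at least $L_B$, so the image meets at most two copies of each bead.

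*Case $L_B=0$.* The ends of $e_B$ are at distance zero in $B-e_B$, so $d_B$ is the metric of $B-e_B$. Map the ball into one copy of $B-e_B$. The image meets at most two copies of $e_B$ and one copy of each other bead.

In both cases, keep the copies of beads that meet the image. The image is connected, so these copies are consecutive, and the joints between them belong to the image. They form a chain satisfying Definition 5, and all its joints are within $\delta_B$ of $o$.

**Anchoring.** Subdivide each final arc of $B$ at the joints on a shortest path. Each job of $B$ has now become a walk $W$ in $\Gamma$ whose consecutive vertices lie in a common bead.

The joints missed by $W$ therefore form an interval $I$ of the necklace, and $W$ avoids the beads between consecutive members of $I$. If $W$ contains no joint, it lies inside one bead, and we order $I$ so that it starts and ends at that bead.

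Suppose a joint $z\in I$ carries a new loop from this job. Then there is a path of length at most $\delta_B$ in $B$ from a vertex of $W$ to $z$. Any two members of $I$ on opposite sides of $z$ separate $z$ from $W$. Hence the path contains the whole initial segment of $I$ up to $z$, or the whole final segment from $z$.

Among these paths, choose one with the longest initial segment and one with the longest final segment, when they exist. Together they contain every joint that must be connected. Doubling them costs at most $4\delta_B$ per job, and so at most $4\kappa_B\delta_B$ in total.

All hypotheses of Theorem 3 now hold. ∎

### 5.2 Planar Metrics and the Euclidean Plane

We follow Klein's pattern of taking a spanner and contracting a cheap set of edges. His contraction bounds the treewidth, while ours bounds the size of the bonds.

**Proof of Theorem 1.** Assume $\varepsilon<1/2$. By Theorem A, the cities lie in a connected plane graph $H$ of total length $O(\varepsilon^{-4})\,\mathrm{OPT}(d)$, with $d\le d_H\le(1+\varepsilon)d$ on the cities.

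Apply Theorem B, with $a=O(\varepsilon^{-5})$, to the simple graph underlying the dual $H^*$. This gives a random set $X$ of faces. Let $F$ consist of the edges of $H$ incident with a face in $X$. Each edge lies in $F$ with probability at most $2/a$. We can therefore fix $X$ so that $F$ has length at most $\varepsilon\,\mathrm{OPT}(d)$.

Let $G$ be obtained from $H$ by contracting $F$ and deleting loops. Every bond of $G$ is a bond of $H$ disjoint from $F$. By planar duality it is a cycle of $H^*-X$. That graph has treedepth $t=O(a^3\log a)$, so the bond has at most $2^t$ edges. By Theorem C, the blocks of $G$ have depth at most $4^t$, which depends only on $\varepsilon$.

Choose $r$ by Proposition 1. Contracting edges has the same effect on distances as setting their lengths to zero, so (1) gives
$$(1+\varepsilon)\,d\cdot x\ge d_G\cdot x\ge(1-\varepsilon)\,\mathrm{OPT}(d_G)\ge(1-\varepsilon)(1-2\varepsilon)\,\mathrm{OPT}(d).$$
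Rescaling $\varepsilon$ proves the bound.

For points in a normed plane, draw all segments between them and subdivide their union at the cities and the crossings. The resulting plane graph reproduces all distances between cities exactly. So these metrics are planar. ∎

### 5.3 Treewidth, Higher Dimensions and Excluded Minors

**Proof of Theorem 2(1).** We may assume that the graph is connected and $k\ge1$.

**The Hierarchy.** Give each city of positive weight its own pendant edge of length zero. A part is a set of edges, and it holds the cities whose pendant edges it contains.

Consider a part with at least three cities. The original graph has a set of at most $k+1$ vertices whose removal leaves at most half of these cities attached to each component. Group the components, and the edges not meeting any component, into two sides. This splits the part into two children that meet only in the separator, and we can choose the grouping so that each holds at most two thirds of the cities. The height is thus at most $h=O(\log n)$.

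A *portal* of a part is one of its vertices that is incident with an edge outside it. The two children of $B$ have at most $p=(k+1)h$ portals together. Put $\kappa_B=p$ and $\gamma=\varepsilon/(16h)$. Then (4) holds with $r=O(k\,\varepsilon^{-2}\log^4n)$.

**Unfolding.** While two portals of the children of some $B$ are at a distance in $(0,4\delta_B]$, set a shortest path between them to zero. Each such step merges two distance-zero classes of these portals, so $Z\le\sum_B4p\,\delta_B$.

Now identify vertices at distance zero. Let $U_B$ be the set of resulting points met by $B$, and let $d_B$ be the restriction of the new global metric $d'$.

Consider a ball of radius $\delta_B$ around $o\in U_B$. If it meets only one child, that child is the chain. Otherwise take points $a,b$ of the ball, one in each child. A shortest path between them contains a portal of each child and stays within $2\delta_B$ of $o$. All portals of the children within $2\delta_B$ of $o$ are a single point $z$. Hence
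$$d'(a,b)=d'(a,z)+d'(z,b).$$
In particular, $z$ is the only point of the ball that can lie in both children. So the ball embeds in the two children glued at $z$, as Definition 5 requires.

**Anchoring.** At most $p$ points serve as joints for $B$. Each one that is used lies within $2\delta_B$ of a vertex of $\Gamma$. The anchoring cost is therefore at most $4p\,\delta_B$, and Theorem 3 applies. ∎

**Proof of Theorem 2(2).** Let $\Delta>0$ be the diameter, so that $\mathrm{OPT}(d)\ge2\Delta$. In the doubling case, move each city to its nearest point in an $(\varepsilon\Delta/n)$-net. In the minor-free case, add $\varepsilon\Delta/n^2$ to every edge length.

Either change alters each distance by at most $2\varepsilon\Delta/n$. The coordinates of $x$ sum to $n$, so both $d\cdot x$ and $\mathrm{OPT}(d)$ change by at most $\varepsilon\,\mathrm{OPT}(d)$. We may thus assume $\Phi=O(n^2/\varepsilon)$.

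Take the random metric $d'$ of Theorem D and choose $r$ by part (1). The same $x\in P_r$ serves for every outcome, so
$$(1+\varepsilon)\,d\cdot x\ge\mathbb E[d'\cdot x]\ge(1-\varepsilon)\,\mathbb E\,\mathrm{OPT}(d')\ge(1-\varepsilon)\,\mathrm{OPT}(d).$$
Rescaling $\varepsilon$ completes the proof. ∎

## 6 Conclusions and Future Work

We showed that a single linear program of polynomial size, written without any knowledge of the distances, approximates every planar traveling salesman instance to any fixed accuracy. Table 2 compares it with the subtour relaxation.

| Metrics | Gap of the subtour relaxation | Size of $P_r$ with gap $1+\varepsilon$, for fixed $\varepsilon$ |
|---|---|---|
| Euclidean plane | at least $4/3$ | polynomial |
| Planar metrics | at least $4/3$ | polynomial |
| Euclidean space of fixed dimension $\ge3$ | at least $4/3$ | quasi-polynomial |
| Graphs excluding a fixed nonplanar minor | at least $4/3$ | quasi-polynomial |

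*Table 2: Gaps and sizes of relaxations that do not depend on the distances.*

Several questions remain.

- Our $r(\varepsilon)$ is doubly exponential in a polynomial of $1/\varepsilon$. The result concerns the strength of linear relaxations and does not give a faster algorithm. The correct dependence on $\varepsilon$ is open.
- Outside the planar case we prove only quasi-polynomial size. By Proposition 1, polynomial size would follow for any class in which a light spanner can be contracted cheaply to a graph with bounded bonds.
- The rounding relies on the ability to ask for the position of a city. We do not know whether a comparable fixed relaxation exists for planar Steiner trees or other network design problems.

## References

- N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.*, 1956.
- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
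- A. Bazzi, S. Fiorini, S. Huang and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. *Theory of Computing*, 2018.
- D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Oper. Res. Lett.*, 2008.
- D. Bienstock and N. Ozbay. Tree-width and the Sherali–Adams operator. *Discrete Optimization*, 2004.
- G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 2015.
- K. K. H. Cheung. On Lovász–Schrijver lift-and-project procedures on the Dantzig–Fulkerson–Johnson relaxation of the TSP. *SIAM J. Optim.*, 2005.
- V. Cohen-Addad, H. Le, M. Pilipczuk and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. *FOCS*, 2023.
- M. DeVos, O. Kwon and S. Oum. Branch-depth: generalizing tree-depth of graphs. *European J. Combin.*, 2020.
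- Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
- S. Hougardy. On the integrality ratio of the subtour LP for Euclidean TSP. *Oper. Res. Lett.*, 2014.
- A. Karlin, N. Klein and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *FOCS*, 2022.
- P. N. Klein. A subset spanner for planar graphs, with application to subset TSP. *STOC*, 2006.
- A. Magen and M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. *APPROX*, 2009.
- R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.
- J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.*, 1999.
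- H. Rahmanian, M. K. Warmuth and S. V. N. Vishwanathan. Online dynamic programming. arXiv:1706.00834, 2017.
- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
- H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
- L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Math. Programming Study*, 1980.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
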